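# Large Sets Without Loss: Converse Results for MCMC Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "large set" method of Yang and Rosenthal bounds the mixing time of a Markov chain by discarding some bad states and proving a drift condition on the rest. This paper asks whether a suitable large set always exists, and how much of the speed of the chain it can retain. For reversible chains we show that nothing is lost, to leading order. A weak Poincaré inequality with rate $\gamma$ yields a set of nearly full measure on which the restricted chain has spectral gap at least $(1-o(1))\gamma$, where conductance-based pruning gives order $\gamma^2$. Convergence in $t$ steps from a typical state yields such a set on which the restricted chain converges in $(1+o(1))t$ steps from every state. In particular, cutoff from a typical state is worst-case cutoff on a large set. In both results the set is a sublevel set of a fitted drift function. Without reversibility, at most a constant factor is lost in the mixing time. If each step in a composition of reversible steps is restricted separately, good large sets exist for two steps and for Gibbs updates, but can fail to exist for three steps.

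## 1. Introduction

Markov chain Monte Carlo (MCMC) algorithms in high dimensions often converge quickly from most states and slowly from a few. The spectral gap and the worst-case mixing time are governed by those few states, and so are the bounds obtained from a global drift condition [16]. A common remedy is to analyze the chain on a good subset of the state space.

Yang and Rosenthal [19] turned this remedy into a general method. They look for a "large set" $R$ and a drift function $f$ such that $Pf\le\lambda f+b$ on $R$ only. The drift functions should be "fitted", meaning that $\pi(f)\to0$ as the dimension grows. Their proof then builds a chain on $R$ in one of two ways. Under their condition (C1), $R$ is a sublevel set of $f$, and they use the trace chain. Under (C1′), $P$ is a composition of reversible steps, and they reject every step that would leave $R$. In this way they obtain a constant mixing time for a Gibbs sampler related to the James–Stein estimator.

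In [19] the set and the drift function are found by hand. We ask the converse question. *If a chain is fast apart from a few states, must there be a large set and a fitted drift function that show this, and at the true speed?* Simply deleting the bad states does not work, because this cuts transitions and can create new bad states.

The related MCMC literature runs in the forward direction. The $s$-conductance of Lovász and Simonovits [13], weak Poincaré inequalities [15] and approximate spectral gaps [4] all measure convergence up to a small error. Atchadé [4] and Andrieu, Lee, Power and Wang [2, Theorem 85] show that a spectral gap for a restricted chain implies such a property for the full chain.

The converses that we know of come from graph theory and pass through conductance. Khukhro, Li, Vigolo and Zhang [12] remove a maximal poorly expanding set to find expanders inside asymptotic expanders. Saranurak and Wang [17] prune a damaged expander and keep its conductance up to a constant. Starting from a spectral rate $\gamma$, these arguments and Cheeger's inequality return a gap of order $\gamma^2$. The same square appears in the spectral pruning of [1, Theorem 6.1]. The recent procedure of Peng, Sachdeva, Zhang and Zhao [14, Lemma A.3] removes the vertices at which a potential reaches a cap, as ours does, but its guarantee is again a conductance bound. For complexity results a square is a serious loss, since it changes the order of the running time.

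In this paper we answer the question. For reversible chains, Theorems 2.2 and 2.4 produce large sets that preserve the spectral rate and the mixing time with leading constant one. Theorem 2.5 produces a fitted drift function for every chain, reversible or not. Theorem 2.9 treats the step-by-step restriction of (C1′), which turns out to be less general. Section 3 applies the results to damaged graphs, to the giant component of a random graph and to Gibbs samplers.

*Notation:* $P$ is a Markov kernel on a standard Borel space $\mathcal X$ with stationary distribution $\pi$, and all sets and functions are measurable. We write $\pi_R=\pi(\cdot\mid R)$ and
$$d_t(x)=\|P^t(x,\cdot)-\pi\|_{\mathrm{var}}=\sup_A|P^t(x,A)-\pi(A)|.$$
Thus $d_{t+1}\le d_t$ and $d_{t+j}\le P^jd_t$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. Maxima and minima are written $\vee$ and $\wedge$.

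## 2. Existence of Large Sets and Fitted Drift Functions

The *restriction* of $P$ to $R$ rejects every move out of $R$:
$$P_R(x,A)=P(x,A)+P(x,R^c)\mathbf 1_A(x),\qquad x\in R,\ A\subseteq R.$$
More generally, a *confinement* of $P$ to $R$ is any Markov kernel $K$ on $R$ with $K(x,A)\ge P(x,A)$ for all $x\in R$ and $A\subseteq R$. The restriction and the trace chain are both confinements.

If $P$ is reversible, then $P_R$ is reversible with respect to $\pi_R$. Put
$$\mathcal E_R(g)=\frac12\iint_{R\times R}(g(x)-g(y))^2\,\pi(dx)P(x,dy),\qquad \mathcal E(g)=\mathcal E_{\mathcal X}(g)=\langle g,g-Pg\rangle .$$
The (right) spectral gap of $P_R$ is
$$\operatorname{Gap}(P_R)=\inf\Big\{\mathcal E_R(g):\int_Rg\,d\pi=0,\ \int_Rg^2\,d\pi=1\Big\}.$$

We use two notions of being fast apart from a few states. One is that $\pi(d_t)$ is small. The other is a weak Poincaré inequality at a single scale.

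**Definition 2.1.** Let $0<\gamma\le1$. A reversible kernel satisfies $W(\gamma,\varepsilon)$ if
$$\operatorname{Var}_\pi(g)\le\gamma^{-1}\mathcal E(g)+\varepsilon\qquad\text{for all }g:\mathcal X\to[0,1].$$

This condition is necessary for a good large set to exist. Indeed, $\operatorname{Var}_\pi(g)\le\int(g-\pi_R(g))^2d\pi$ gives the known forward implication
$$\operatorname{Var}_\pi(g)\le\frac{\mathcal E(g)}{\operatorname{Gap}(P_R)}+\pi(R^c),\qquad g:\mathcal X\to[0,1].\tag{1}$$

### 2.1. Intuition

Conductance pruning removes a set whose boundary is small compared with its measure. It only compares sets, so it only controls conductance. We instead let a function $f:\mathcal X\to[0,1]$ record how bad each state is, and we remove only the states with $f=1$. We choose $f$ to minimize
$$J(g)=\gamma^{-1}\mathcal E(g)-(1-\eta)\pi(g^2)+2\beta\,\pi(g)\tag{2}$$
among functions of small mean, where $\eta$ and $\beta$ are small.

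This one choice does three things. First, $W(\gamma,\varepsilon)$ forces the minimizer to be small on average, so $f$ is fitted. Second, the first-order condition on $\{f<1\}$ is exactly a drift condition on that set. Third, a slow function concentrated on a small part of $\{f<1\}$ could be merged with $f$ to lower $J$. So no such function exists, and the removal has created no new traps.

### 2.2. New Quantitative Bounds

We begin with the converse of (1).

**Theorem 2.2.** Let $P$ be reversible and satisfy $W(\gamma,\varepsilon)$, and let $0<\varepsilon<\delta<1$. There is a function $f:\mathcal X\to[0,1]$ with $\pi(f^2)\le\delta$ such that $R=\{f<1\}$ satisfies $\pi(R^c)\le\delta$,
$$Pf(x)\le\big(1-(1-\varepsilon/\delta)\gamma\big)f(x)+2\gamma\sqrt\delta\qquad\text{for all }x\in R,$$
and
$$\operatorname{Gap}(P_R)\ge\gamma\Big(1-\frac\varepsilon\delta-\frac{340}{\log^2(1/\delta)}\Big).\tag{3}$$

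*Proof.* See Appendix B. ∎

**Remark 2.3.** The term $\varepsilon/\delta$ is optimal, including its constant. Let $\pi$ be uniform on $[0,1]$, take $m\in(\delta,1)$, and put $S=[0,m]$. From $x$, propose a uniform $y$. Accept it with probability $\gamma(1-\varepsilon/m)$ if $x$ or $y$ lies in $S$, and with probability $\gamma$ otherwise. The pairs that meet $S$ have measure at most $2m$, so $W(\gamma,\varepsilon)$ holds. Every $R$ with $\pi(R^c)\le\delta$ meets $S$ in positive measure. Testing with the indicator of a small subset of $R\cap S$ gives $\operatorname{Gap}(P_R)\le\gamma(1-\varepsilon/m)$, and $m$ can be arbitrarily close to $\delta$.

A spectral gap does not bound the mixing time from every state. The next theorem does, with no dependence on the size of the state space.

**Theorem 2.4.** Let $P$ be reversible, and suppose $\pi(d_t)\le\varepsilon$ for some $t\ge1$ and $0<\varepsilon\le1/64$. Put $\lambda=\varepsilon^{1/(4t)}$. There is a function $f:\mathcal X\to[0,1]$ such that $R=\{f<1\}$ satisfies
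$$\pi(R^c)\le\pi(f)\le\varepsilon^{1/4},\qquad Pf\le\lambda f+4\varepsilon^{1/4}(1-\lambda)\ \text{ on }R.$$
Moreover, every confinement $K$ of $P$ to $R$ satisfies
$$\sup_{x\in R}\|K^{t+k}(x,\cdot)-\pi\|_{\mathrm{var}}\le2\varepsilon^{k/(4t)}+\varepsilon^{1/4}\big(7+\log(1/\varepsilon)\big),\qquad k\ge0,\tag{4}$$
$$\int_R\|K^m(x,\cdot)-P^m(x,\cdot)\|_{\mathrm{var}}\,\pi(dx)\le\varepsilon^{1/4}\big(1+\log(1/\varepsilon)\big),\qquad m\le t.\tag{5}$$

*Proof.* See Appendix C. ∎

For general chains there is an explicit construction that loses a constant factor.

**Theorem 2.5.** Let $P$ be any kernel with $\pi(d_t)\le\varepsilon$ for some $t\ge1$ and $0<\varepsilon<1/4$. There is a function $f:\mathcal X\to[0,1]$ such that $R=\{f<1\}$ satisfies
$$\pi(R^c)\le\pi(f)\le2\sqrt\varepsilon,\qquad Pf\le\Big(1-\frac1{4t}\Big)f+\frac{2\sqrt\varepsilon}{t}\ \text{ on }R.$$
Moreover, every confinement $K$ of $P$ to $R$ satisfies
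$$\sup_{x\in R}\|K^{2t+k}(x,\cdot)-\pi\|_{\mathrm{var}}\le e^{-k/(4t)}+13\sqrt\varepsilon,\qquad k\ge0.$$

*Proof.* See Appendix C. ∎

**Remark 2.6.** Suppose $\sup_x\|K^m(x,\cdot)-\pi\|_{\mathrm{var}}\le\theta<1/2$. Then $K^m$ contracts total variation by a factor $2\theta$. Hence $K$ is uniformly ergodic, and its unique stationary distribution is within $\theta$ of $\pi$. So the last two theorems bound the worst-case mixing time of $K$ in the usual sense.

### 2.3. Complexity Bounds

Now let $P_p$ and $\pi_p$ depend on a dimension $p\to\infty$. If $\pi_p(d_{t_p})\to0$, Theorem 2.5 gives a fitted family of drift functions with $1-\lambda=1/(4t_p)$ and $b/(1-\lambda)\to0$. The large sets are (strict) sublevel sets, as in (C1), and the confined chains mix in $\mathcal O(t_p)$ steps from every state. For reversible chains the statements are exact to leading order.

**Corollary 2.7.** For reversible $P_p$ and $\gamma_p\in(0,1]$, the following are equivalent.

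1. $P_p$ satisfies $W(\gamma_p,\varepsilon_p)$ for some $\varepsilon_p\to0$.
2. There are sets $R_p$ with $\pi_p(R_p)\to1$ and $\operatorname{Gap}((P_p)_{R_p})\ge(1-o(1))\gamma_p$.

*Proof.* Given the first statement, we may assume $\varepsilon_p>0$ and apply Theorem 2.2 with $\delta=\sqrt{\varepsilon_p}$. Given the second, use (1) and $\operatorname{Var}_\pi(g)\le1$. ∎

**Corollary 2.8.** Suppose that the reversible chains $P_p$ have cutoff from a typical state at times $t_p\to\infty$. That is, $\pi_p(d_{\lfloor ct_p\rfloor})$ tends to $1$ for $0<c<1$ and to $0$ for $c>1$. Then there are sets $R_p$ with $\pi_p(R_p)\to1$ such that any confinements of $P_p$ to $R_p$ have worst-case total variation cutoff at the same times $t_p$.

*Proof.* By a diagonal argument, there are integers $t_p'\ge t_p$ and positive $\varepsilon_p\to0$ with $t_p'/t_p\to1$ and $\pi_p(d_{t_p'})\le\varepsilon_p$. Apply Theorem 2.4 at time $t_p'$. The worst-case distance from $\pi_p$ at time $\lfloor ct_p\rfloor$ tends to $0$ for $c>1$ by (4), and to $1$ for $c<1$ by (5). By Remark 2.6, we may replace $\pi_p$ by the stationary distribution of the confinement. ∎

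### 2.4. Compositions of Reversible Steps

Let $P=P_1\cdots P_I$, where each $P_i$ is reversible with respect to $\pi$. Condition (C1′) of [19] uses the kernel
$$\tilde P_R=(P_1)_R\cdots(P_I)_R,$$
which preserves $\pi_R$. It need not be a confinement of $P$, because it also blocks paths that leave $R$ and return within one sweep. It need not be reversible either, so we measure its speed by the singular value gap
$$\operatorname{sg}(\tilde P_R)=\inf\big\{\|g-\tilde P_Rg\|_{L^2(\pi_R)}:\pi_R(g)=0,\ \pi_R(g^2)=1\big\}.$$
Chatterjee [8] shows, for finite chains, that this quantity governs the convergence of ergodic averages. For reversible kernels it equals the spectral gap.

**Theorem 2.9.** There is a universal constant $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(a) If $I=2$ and $\pi(d_t)\le\varepsilon$, there is a set $R$ with $\pi(R^c)\le45\varepsilon$ and $\operatorname{sg}(\tilde P_R)\ge1/(2304\,t)$.

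(b) If every $P_i$ is positive semidefinite, as Gibbs updates are, and $\pi(d_t)\le\varepsilon$, there is a set $R$ with $\pi(R^c)\le4\varepsilon$ such that $\tilde P_R$ has norm at most $1-1/(8I^2t)$ on the centered functions in $L^2(\pi_R)$.

(c) There is a $t$ such that, for all small $\kappa>0$, some three reversible steps on six states, with positive transition probabilities, satisfy $\pi(d_t)\le\varepsilon$ and
$$\operatorname{sg}(\tilde P_R)\le6\kappa\quad\text{for every }R\text{ with }\pi(R)\ge3/4.$$

*Proof.* See Appendix D. ∎

So with three general steps, no function of $t$ and $\varepsilon$ bounds the speed of the best step-by-step restriction. Theorem 2.5 still applies to the same chains, with the large set enforced once per sweep.

### 2.5. Discussions

- *Existence and construction.* The theorems assume information about typical convergence. They show that a search for a large set and a drift function can succeed, but they do not carry out that search for a given sampler. We have not optimized the constants, and (3) is informative only for small $\delta$.
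- *Minorization.* The bound in [19] also uses a one-step minorization condition, which we do not claim. Its role is played here by a uniform bound on $d_m$ over $R$, for a suitable $m$.
- *Open points.* We do not know whether the logarithmic term in (3) is necessary, or whether a constant factor must be lost in Theorem 2.5. Parts (a) and (b) of Theorem 2.9 are $L^2$ statements, and we do not prove versions for the worst-case mixing time.

## 3. Applications

### 3.1. A Graph with Deleted Edges

The volume of a set of vertices is the sum of their degrees in the original graph.

**Corollary 3.1.** Let $G$ be a graph with $m$ edges whose simple random walk has spectral gap at least $\gamma\in(0,1]$. Delete any $k\ge1$ edges. Let $0<\eta<1$, and suppose $\delta:=k/(2m\eta\gamma)<1$. Then one can remove vertices of total volume at most $k/(\eta\gamma)$ so that the remaining graph has spectral gap at least
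$$\gamma\big(1-\eta-340/\log^2(1/\delta)\big).$$

*Proof.* Let the walk hold whenever it chooses a deleted edge. This preserves $\pi$, and it lowers $\mathcal E(g)$ by at most $k/(2m)$ when $0\le g\le1$. So $W(\gamma,\eta\delta)$ holds, and Theorem 2.2 applies. The gap of the restricted walk is the infimum of
$$\sum_{xy}(g(x)-g(y))^2\Big/\min_c\sum_{x\in R}\deg_G(x)(g(x)-c)^2,$$
where the first sum is over the remaining edges. Replacing $\deg_G$ by the remaining degrees can only increase this ratio. ∎

The algorithm of [17] removes volume $8k/\phi$ and keeps conductance $\phi/6$, where $\phi$ is the original conductance. Corollary 3.1 is a spectral counterpart, although it comes without a fast algorithm.

### 3.2. The Giant Component of a Random Graph

Fix $c>1$ and consider simple random walk on the giant component of the Erdős–Rényi graph $G(n,c/n)$. Its worst-case mixing time has order $\log^2n$ [6, 11]. Berestycki, Lubetzky, Peres and Sly [7, Theorem 1] prove that, for each fixed tolerance in $(0,1)$, the mixing time from a uniformly chosen vertex is $(1+o(1))(\nu\mathbf d)^{-1}\log n$ with high probability. Here $\nu$ is the speed of the walk on a Poisson$(c)$ Galton–Watson tree, and $\mathbf d$ is the dimension of its harmonic measure.

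**Corollary 3.2.** With high probability, one can delete $o(n)$ vertices from the giant component so that simple random walk on the remaining induced subgraph has worst-case cutoff at time $(\nu\mathbf d)^{-1}\log n$.

*Proof.* With high probability the component has $\Theta(n)$ vertices and its squared degrees sum to $\mathcal O(n)$. By the Cauchy–Schwarz inequality, a subset of the component then has $o(n)$ vertices if and only if it has stationary measure $o(1)$. So the cited theorem gives the hypothesis of Corollary 2.8 in probability, and the same proof applies. Simple random walk on an induced subgraph, holding at any isolated vertex, is a confinement of the original walk. ∎

### 3.3. Gibbs Samplers and the James–Stein Model

Ascolani and Zanella [3] show that convergence of targets in total variation controls the mixing times of Gibbs samplers from warm starts. They also point out that it does not control their spectral gaps [3, Section 2.5]. For two blocks, it determines the best gap on a large set exactly.

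**Theorem 3.3.** Let $\Pi_n$ and $\Pi$ be laws of a pair $(U,T)$ with $\zeta_n:=\|\Pi_n-\Pi\|_{\mathrm{var}}\to0$. Let $P_n$ and $P$ be the $U$-chains of the corresponding two-block Gibbs samplers, and suppose $\gamma=\operatorname{Gap}(P)\in(0,1]$. Then there are sets $R_n$ with $\pi_n(R_n)\to1$ and $\operatorname{Gap}((P_n)_{R_n})\to\gamma$. No sets with $\pi_n(R_n)\to1$ give a larger upper limit.

*Proof.* For $0\le g\le1$, the variance and the Dirichlet form of $P_n$ are
$$\inf_{c\in[0,1]}\mathbb E_{\Pi_n}(g(U)-c)^2\qquad\text{and}\qquad\inf_{0\le\phi\le1}\mathbb E_{\Pi_n}(g(U)-\phi(T))^2.$$
Each is within $\zeta_n$ of its value under $\Pi$. So $P_n$ satisfies $W(\gamma,2\zeta_n/\gamma)$, and Corollary 2.7 gives the lower bound. For the upper bound, pass to the limit in (1) for each fixed $g$, and use the density of bounded functions in $L^2$. ∎

Consider now the main example of [19]. Here $Y_i\mid\theta_i\sim\mathcal N(\theta_i,V)$ and $\theta_i\mid\mu,A\sim\mathcal N(\mu,A)$ for $i\le n$, with $V$ known and a flat prior on $\mu$. We use the two-block sampler, which alternates between $(\mu,A)$ and $\theta$.

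**Corollary 3.4.** Suppose $A_n:=\frac1{n-1}\sum_i(Y_i-\bar Y)^2-V\to A_*>0$. Let $A$ have any proper prior density that is continuous and positive at $A_*$. Then the best limiting spectral gap of the $(\mu,A)$-chain on sets of posterior probability $1-o(1)$ is
$$\Big(\frac{A_*}{V+A_*}\Big)^2.$$

*Proof.* The update of $(\mu,A)$ depends on $\theta$ only through $\bar\theta$ and $S=\frac1{n-1}\sum_i(\theta_i-\bar\theta)^2$. Write $B=V/(V+A)$. The posterior law of these four variables is as follows.

- The density of $A$ is proportional to the prior times $\{(V+A)^{-1}e^{-(V+A_n)/(V+A)}\}^{(n-1)/2}$.
- Given $A$, we have $\mu\sim\mathcal N(\bar Y,(V+A)/n)$.
- Given both, $\bar\theta\sim\mathcal N(\bar Y+B(\mu-\bar Y),AB/n)$. Independently, $(n-1)S/(AB)$ is noncentral $\chi^2_{n-1}$ with noncentrality $(n-1)(1-B)^2(V+A_n)/(AB)$.

By Laplace's method and the local limit theorem for the $\chi^2$ variable, the density of $\sqrt n\,(\mu-\bar Y,\,A-A_n,\,\bar\theta-\bar Y,\,S-A_n)$ converges pointwise to that of a centered Gaussian vector $(U_1,U_2,T_1,T_2)$. By Scheffé's lemma the convergence holds in total variation. Put $v=V+A_*$, $r_1=V/v$ and $r_2=1-(A_*/v)^2$. The pairs $(U_1,T_1)$ and $(U_2,T_2)$ are independent, with
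$$\operatorname{Var}U_1=v,\qquad\operatorname{Var}U_2=2v^2,\qquad T_i\mid U_i\sim\mathcal N\big(r_iU_i,\ r_i(1-r_i)\operatorname{Var}U_i\big).$$
So the squared canonical correlations are $r_1\le r_2$. The gap of the $U$-chain is one minus the squared maximal correlation of $U$ and $T$, which for this Gaussian law is $1-r_2$. Now apply Theorem 3.3. ∎

## Appendix A. The Variational Lemma

**Lemma A.1.** Let $P$ be reversible and satisfy $W(\gamma,\varepsilon)$. Let $0\le\eta<1$ and $\beta>0$, and define $J$ by (2). Let $h:\mathcal X\to[0,1]$ satisfy
$$\pi(h)\le\beta,\qquad\sigma:=\varepsilon+J(h)\le\beta^2/4.$$
Then there is a function $f$ with $h\le f\le1$ and $J(f)\le J(h)$ such that the following hold with $R=\{f<1\}$.

(a) $\eta\,\pi(f^2)+\beta\,\pi(f)\le\sigma$.

(b) $Pf(x)\le(1-(1-\eta)\gamma)f(x)+\gamma\beta$ for every $x\in R$.

(c) Every $g:R\to[0,1]$ with $\int_Rg\,d\pi\le\beta/2$ satisfies
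$$J_R(g):=\gamma^{-1}\mathcal E_R(g)-(1-\eta)\int_Rg^2\,d\pi+2\beta\int_Rg\,d\pi\ \ge\ 0.$$

*Proof.* Let $\mathcal F=\{g:h\le g\le1,\ \pi(g)\le\beta\}$. For $g\in\mathcal F$, the condition $W(\gamma,\varepsilon)$ and $\pi(g)^2\le\beta\pi(g)$ give
$$J(g)\ge\eta\,\pi(g^2)+\beta\,\pi(g)-\varepsilon.\tag{6}$$
So $J_*=\inf_{\mathcal F}J$ is finite, and $J_*\le J(h)$. By (6), every $g\in\mathcal F$ with $J(g)\le J_*+\beta^2/4$ has $\pi(g)\le\beta/2$.

*Existence of a minimizer.* The inequality $(a\vee a'-c\vee c')^2+(a\wedge a'-c\wedge c')^2\le(a-c)^2+(a'-c')^2$ shows that
$$J(g\vee g')+J(g\wedge g')\le J(g)+J(g'),\tag{7}$$
and likewise for $J_R$. Choose $g_n\in\mathcal F$ with $J(g_n)\le J_*+2^{-n}\beta^2/4$ for $n\ge1$, and put $g_{n,m}=g_n\vee\dots\vee g_m$. We claim that
$$g_{n,m}\in\mathcal F,\qquad J(g_{n,m})\le J_*+\frac{\beta^2}4\sum_{i=n}^m2^{-i}.$$
If this holds for $m$, then $g_{n,m}$ and $g_{m+1}$ both have mean at most $\beta/2$. Their maximum and minimum therefore lie in $\mathcal F$, and (7) gives the claim for $m+1$.

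Since $J$ is continuous under bounded pointwise convergence, $f=\lim_n\lim_mg_{n,m}$ minimizes $J$ over $\mathcal F$. Part (a) now follows from (6). In particular, $\pi(f)\le\beta/4$.

*Proof of (b).* For any set $A$ and small $s>0$, the function $f+s(1-f)\mathbf 1_A$ lies in $\mathcal F$. Differentiating $J$ at $s=0$ gives
$$\int_A(1-f)\big[\gamma^{-1}(f-Pf)-(1-\eta)f+\beta\big]\,d\pi\ge0.$$
So (b) holds outside a null set $N_0$. Define $N_{j+1}=N_j\cup\{x:P(x,N_j)>0\}$ and $N=\bigcup_jN_j$. By stationarity $N$ is null, and $P(x,N)=0$ for $x\notin N$. Redefine $f=1$ on $N$. Then $f$ is still a minimizer, and (b) holds at every point of $R$.

*Proof of (c).* Extend $g$ by zero. Then $f\vee g\in\mathcal F$, and it equals $f=1$ on $R^c$. Replacing $f$ by $f\vee g$ can only reduce the contribution to $\mathcal E$ of pairs with exactly one point in $R$. With $\psi=f\wedge g$, minimality and (7) give
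$$0\le J(f\vee g)-J(f)\le J_R(f\vee g)-J_R(f)\le J_R(g)-J_R(\psi).$$

It remains to show that $J_R(\psi)\ge0$. We use the standard argument that turns a drift condition into a functional inequality; see [18]. Write $\psi=rf$ with $0\le r\le1$, and put $w=r^2f$. Then $0\le w\le\psi$, $wf=\psi^2$, and
$$(\psi(x)-\psi(y))^2-(w(x)-w(y))(f(x)-f(y))=f(x)f(y)(r(x)-r(y))^2\ge0.$$
Integrating over $R\times R$ and using reversibility,
$$\mathcal E_R(\psi)\ge\int_Rw(x)\int_R(f(x)-f(y))\,P(x,dy)\,\pi(dx)\ge\int_Rw\,(f-Pf)\,d\pi.$$
The last step holds because $f(x)-f(y)<0$ when $x\in R$ and $y\notin R$. By (b), the right side is at least $\gamma\int_R[(1-\eta)\psi^2-\beta\psi]\,d\pi$. Hence $J_R(\psi)\ge0$. ∎

## Appendix B. Proof of Theorem 2.2

Apply Lemma A.1 with $h=0$, $\eta=\varepsilon/\delta$ and $\beta=2\sqrt\delta$, so that $\sigma=\varepsilon\le\beta^2/4$. Parts (a) and (b) give $\pi(R^c)\le\pi(f^2)\le\delta$ and the drift condition. Also, $J(f)\le0$ gives $\mathcal E(f)\le\gamma\delta$.

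It remains to prove (3). We may assume $\delta\le1/2$, since otherwise the bound is negative. Write $\|u\|_R^2=\int_Ru^2d\pi$.

**Step 1: bounded functions.** Given $u:R\to[0,1]$, let $v=u\vee f$ on $R$ and $v=1$ on $R^c$. On $R\times R$, the squared increment of $v$ is at most the sum of those of $u$ and $f$. On all other pairs it is at most that of $f$. Hence $\mathcal E(v)\le\mathcal E_R(u)+\gamma\delta$, and so $\operatorname{Var}_\pi(v)\le\gamma^{-1}\mathcal E_R(u)+2\delta$. Since $\|v-u\|_R\le\|f\|\le\sqrt\delta$, we get
$$\inf_c\|u-c\|_R\le\big(\gamma^{-1}\mathcal E_R(u)\big)^{1/2}+3\sqrt\delta.\tag{8}$$

**Step 2: splitting by scale.** Let $g$ satisfy $\int_Rg\,d\pi=0$ and $\|g\|_R=1$. We cut $g$ into bounded pieces, as in the truncation method of [5]. To avoid losing a constant factor, we use a quadratic partition of unity, as in the IMS localization formula [10].

Put $M=\delta^{-1/8}$, so that $\beta=2M^{-4}$. Let $\omega$ be such that $\omega\log M$ is a right angle. Then $\omega^2\le160/\log^2(1/\delta)$. Define continuous functions $\chi_0,\chi_1,\dots$ on $[0,\infty)$ as follows. On $[0,M]$, set $\chi_0=1$. On $[M^j,M^{j+1}]$ with $j\ge1$, set
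$$\chi_{j-1}(s)=\cos\big(\omega\log(s/M^j)\big),\qquad\chi_j(s)=\sin\big(\omega\log(s/M^j)\big).$$
All other values are zero. The pieces are
$$g_0=g\,\chi_0(|g|),\qquad g_j^\pm=g^\pm\chi_j(|g|),\quad j\ge1,$$
where $g^\pm$ are the positive and negative parts of $g$. Their squares sum to $g^2$.

As a function of the value of $g$, the vector of all the pieces is a continuous curve in $\ell^2$. It consists of a segment traversed at speed $1$ and arcs of logarithmic spirals traversed at speed $\sqrt{1+\omega^2}$. Therefore
$$\mathcal E_R(g_0)+\sum_{j,\pm}\mathcal E_R(g_j^\pm)\le(1+\omega^2)\,\mathcal E_R(g).\tag{9}$$

**Step 3: the upper pieces.** Wherever $g_j^\pm>0$, we have $M^j\le|g|\le M^{j+2}$. So $g_j^\pm/M^{j+2}$ takes values in $[0,1]$, and its integral is at most $M^{-2j-2}\le\beta/2$. Lemma A.1(c) gives
$$\gamma^{-1}\mathcal E_R(g_j^\pm)\ge(1-\eta)\|g_j^\pm\|_R^2-2\beta M^{j+2}\int_Rg_j^\pm\,d\pi.$$
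Now $M^j(g_j^++g_j^-)\le g^2\chi_j(|g|)$ and $\sum_j\chi_j\le\sqrt2$. So the subtracted terms sum to at most $2\sqrt2\,\beta M^2\le6M^{-2}$.

**Step 4: the lowest piece.** We have $|g_0|\le M^2$. Put $D=\inf_c\|g_0-c\|_R$, so $D\le1$. Applying (8) to $(g_0+M^2)/(2M^2)$ gives $D\le(\gamma^{-1}\mathcal E_R(g_0))^{1/2}+6M^{-2}$, and hence
$$\gamma^{-1}\mathcal E_R(g_0)\ge D^2-12M^{-2}.$$
Since $g$ is centered, $|\int_Rg_0\,d\pi|\le\int_{\{|g|>M\}}|g|\,d\pi\le M^{-1}$. As $\pi(R)\ge1/2$, this gives $D^2\ge\|g_0\|_R^2-2M^{-2}$.

Adding the bounds of Steps 3 and 4 and using (9),
$$(1+\omega^2)\,\gamma^{-1}\mathcal E_R(g)\ge1-\eta-20\,\delta^{1/4}.$$
Thus $\operatorname{Gap}(P_R)\ge\gamma(1-\eta-20\delta^{1/4}-\omega^2)$. Finally, $\delta^{1/4}\le9/\log^2(1/\delta)$, which proves (3). ∎

## Appendix C. Proofs of Theorems 2.4 and 2.5

Both proofs end with the following lemma, which adapts the coupling of the original and restricted chains in [19].

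**Lemma C.1.** Let $f:\mathcal X\to[0,1]$ satisfy $Pf\le\lambda f+b$ on $R=\{f<1\}$, where $0\le\lambda<1$ and $b\ge0$. For every confinement $K$ of $P$ to $R$ and every $x\in R$,
$$\|K^m(x,\cdot)-P^m(x,\cdot)\|_{\mathrm{var}}\le f(x)+mb,\tag{10}$$
$$\|K^{j+m}(x,\cdot)-\pi\|_{\mathrm{var}}\le\lambda^j+\frac b{1-\lambda}+mb+\sup_Rd_m.\tag{11}$$

*Proof.* Let $\tau$ be the first time that the $P$-chain $(X_i)$ leaves $R$. Then $f(X_{i\wedge\tau})-ib$ is a supermartingale and $f(X_\tau)=1$, so $\mathbb P_x(\tau\le m)\le f(x)+mb$. Both $K^m(x,\cdot)$ and $P^m(x,\cdot)$ dominate $\mathbb P_x(X_m\in\cdot\,,\ \tau>m)$. This proves (10).

The kernel $K$ moves the mass $P(x,R^c)$ from $\{f=1\}$ into $\{f<1\}$, so $Kf\le Pf\le\lambda f+b$ on $R$. Hence $K^jf\le\lambda^j+b/(1-\lambda)$. Averaging (10) over $K^j(x,\cdot)$ gives (11). ∎

*Proof of Theorem 2.4.* Put $a=\varepsilon^{1/4}$ and $\gamma=1-\lambda$. Then $\lambda^t=a$ and $t\gamma\le\log(1/a)$. For $z\in[-1,1]$ we have $1\le(1-z)/\gamma+(z/\lambda)^{2t}$. So for $0\le g\le1$, the spectral theorem gives
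$$\operatorname{Var}_\pi(g)\le\gamma^{-1}\mathcal E(g)+a^{-2}\|P^tg-\pi(g)\|^2\le\gamma^{-1}\mathcal E(g)+a^2.$$
That is, $W(\gamma,a^2)$ holds.

Next we build a function of low energy that equals $1$ on the bad initial states. Let
$$s=\Big\lfloor\frac1{2\gamma}\Big\rfloor,\qquad u=\frac1{s+1}\sum_{j=0}^sP^jd_t,\qquad h=1\wedge\frac ua.$$
Then $d_{t+s}\le u\le1$ and $\pi(u)\le a^4$. Also,
$$\mathcal E(u)=\frac{\langle u,\,d_t-P^{s+1}d_t\rangle}{s+1}\le2\gamma a^4.$$
Hence $\pi(h)\le a^3$ and $\mathcal E(h)\le2\gamma a^2$.

Take $\eta=0$ and $\beta=4a$. Since $a^2\le1/8$, we have $J(h)\le2a^2+8a^4\le3a^2$. So Lemma A.1 applies, with error $a^2$ and $\sigma\le4a^2=\beta^2/4$. It gives $f\ge h$ with $\pi(f)\le a$, and the drift condition with $b=4a\gamma$. On $R$ we have $h<1$, and so $d_{t+s}<a$.

Integrating (10) gives (5). For (4), note that $\lambda^s\ge1-s\gamma\ge1/2$. If $k<s$, then $2\lambda^k\ge1$ and there is nothing to prove. Otherwise, (11) with $j=k-s$ and $m=t+s$ gives the bound
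$$2\lambda^k+4a+4a\big(\log(1/a)+\tfrac12\big)+a,$$
which is (4). ∎

*Proof of Theorem 2.5.* Put $a=\sqrt\varepsilon$ and $u=\frac1t\sum_{j=0}^{t-1}P^jd_t$, so that $u\ge d_{2t}$. Since $0\le d_t\le1$, the definition of total variation gives $P^td_t\le\pi(d_t)+d_t$. Therefore
$$Pu-u=\frac{P^td_t-d_t}t\le\frac{a^2}t\qquad\text{everywhere.}$$
So $h=1\wedge(u/a)$ satisfies $Ph\le h+a/t$ and $\pi(h)\le a$.

Let $G=\frac1{4t}\sum_{j=0}^{2t-1}P^j$ and $F=\sum_{i\ge0}G^ih$. Since $2G$ is a Markov kernel that preserves $\pi$, we have $h\le F\le2$ and $\pi(F)\le2a$. From $F=h+GF$,
$$PF-F=Ph-h+\frac{P^{2t}F-F}{4t}.$$
On $R=\{F<1\}$ we have $h<1$, so $d_{2t}<a$ and $P^{2t}F\le\pi(F)+2d_{2t}\le4a$. Thus $PF\le(1-\frac1{4t})F+2a/t$ on $R$, and the same holds for $f=F\wedge1$. Now (11) with $j=k$ and $m=2t$ gives the bound $e^{-k/(4t)}+8a+4a+a$. ∎

## Appendix D. Proof of Theorem 2.9

### D.1. Two steps

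We apply the maximal set argument of [12, Lemma 3.1] to whole paths instead of single edges.

Put $m=9t$. Let $Z_0,\dots,Z_{2m+1}$ start from $\pi$ and use the steps $P_1,P_2,P_1,\dots,P_1$. Let $H(S)$ be the probability that this path visits $S$. Bonferroni's inequality at the ten times $0,2t,\dots,18t$ gives
$$H(S)\ge10\,\pi(S)-45\big(\pi(S)^2+\varepsilon\big).\tag{12}$$

Consider the sets $B$ with $\pi(B)\le1/45$ and $H(B)\le8\pi(B)$. This family contains the empty set and is closed under increasing countable unions. By exhaustion, it has a member $B$ that is maximal up to null sets. By (12), $\pi(B)\le45\varepsilon$, and so $H(B)\le360\varepsilon$. Let $R=B^c$.

If $S\subseteq R$ and $0<\pi(S)\le1/100$, then $\pi(B\cup S)\le1/45$ provided $\varepsilon_0$ is small. Maximality gives
$$\mathbb P(Z\text{ stays in }R\text{ and visits }S)=H(B\cup S)-H(B)\ge8\pi(S).$$
Let $Y_0,\dots,Y_{2m+1}$ start from $\pi_R$ and use the corresponding restricted steps. Its law dominates $\pi(R)^{-1}\mathbb P(Z\in\cdot\,,\ Z\text{ stays in }R)$. Therefore
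$$\mathbb P(Y\text{ visits }S)\ge8\pi_R(S)\qquad\text{whenever }\pi_R(S)\le1/100.\tag{13}$$
For $u:R\to[-10,10]$, extended by zero, the same domination and $\pi(R)\ge1/2$ give
$$\mathbb E(u(Y_{2t})-u(Y_0))^2\ge2\operatorname{Var}_\pi(u)-400\varepsilon-400H(B)\ge\operatorname{Var}_{\pi_R}(u)-380^2\varepsilon.\tag{14}$$

For the rest of this subsection, norms are in $L^2(\pi_R)$. Let $g$ be centered with norm one, and put $\theta=m\|g-\tilde P_Rg\|$. We show that $\theta\ge1/256$, and for this we may assume $\theta\le1$. We have
$$g(Y_{2j})-g(Y_0)=M_j-\sum_{l<j}(g-\tilde P_Rg)(Y_{2l}),$$
where $M$ is a martingale with $\mathbb EM_m^2=m(1-\|\tilde P_Rg\|^2)\le2\theta$. By Doob's inequality, $\Delta=\max_{j\le m}|g(Y_{2j})-g(Y_0)|$ satisfies
$$(\mathbb E\Delta^2)^{1/2}\le2\sqrt{2\theta}+\theta\le4\sqrt\theta.$$

Let $\phi=(|g|-10)^+$, whose support has $\pi_R$-measure at most $1/100$. Integrating (13) over the level sets of $\phi^2$ gives $\mathbb E\max_i\phi(Y_i)^2\ge8\|\phi\|^2$. The steps of $Y$ are reversible and form a palindrome, so the law of $Y$ is unchanged by time reversal. This reversal exchanges the even and odd times, and hence
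$$\mathbb E\max_{j\le m}\phi(Y_{2j})^2\ge4\|\phi\|^2.$$
On the other hand, $\max_j\phi(Y_{2j})\le\phi(Y_0)+\Delta$. So $2\|\phi\|\le\|\phi\|+4\sqrt\theta$, that is, $\|\phi\|\le4\sqrt\theta$.

Finally, let $u$ be $g$ truncated to $[-10,10]$. By (14), $\operatorname{Var}_{\pi_R}(u)\le16\theta+380^2\varepsilon$. Since $|g-u|=\phi$,
$$1\le\operatorname{Var}_{\pi_R}(u)^{1/2}+\|\phi\|\le8\sqrt\theta+380\sqrt\varepsilon.$$
For small $\varepsilon_0$ this forces $\theta\ge1/256$. As $m=9t$, part (a) follows.

### D.2. Positive semidefinite steps

We compare with the random scan $\bar P=\frac1I\sum_iP_i$, in the spirit of [9]. A positive semidefinite reversible kernel $S$ has spectrum in $[0,1]$. So its Dirichlet form $\mathcal E^S$ satisfies
$$\|g-Sg\|^2\le\mathcal E^S(g)\le\|g\|^2-\|Sg\|^2.\tag{15}$$

Let $g$ be a $[0,1]$-valued function minus its mean. Put $g_0=g$ and $g_l=S_lg_{l-1}$, where $S_1,S_2,\dots$ runs cyclically through $P_I,\dots,P_1$. By the Cauchy–Schwarz inequality for $\mathcal E^{S_l}$ and (15),
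$$\|g\|^2-\langle g,P^tg\rangle=\sum_{l=1}^{tI}\langle g,\,g_{l-1}-S_lg_{l-1}\rangle\le\frac12\sum_{l=1}^{tI}\big[\mathcal E^{S_l}(g)+\mathcal E^{S_l}(g_{l-1})\big]\le\frac{tI}2\,\mathcal E^{\bar P}(g)+\frac12\|g\|^2.$$
Since $\langle g,P^tg\rangle\le\varepsilon$, the kernel $\bar P$ satisfies $W(1/(tI),2\varepsilon)$. For small $\varepsilon_0$, Theorem 2.2 with $\delta=4\varepsilon$ gives a set $R$ with $\pi(R^c)\le4\varepsilon$ and $\operatorname{Gap}(\bar P_R)\ge1/(4tI)$.

Each $(P_i)_R$ is positive semidefinite, because it is a compression of $P_i$ plus multiplication by a nonnegative function. The average of these kernels is $\bar P_R$. Now take a centered $g\in L^2(\pi_R)$, and define $S_l$ and $g_l$ for $l\le I$ as before, using the restricted steps. Put $D_l=\|g_{l-1}\|^2-\|g_l\|^2$ and $D=\sum_lD_l=\|g\|^2-\|\tilde P_Rg\|^2$. By (15),
$$\mathcal E^{S_l}(g)^{1/2}\le\mathcal E^{S_l}(g_{l-1})^{1/2}+\|g-g_{l-1}\|\le\sum_{i\le l}\sqrt{D_i}\le\sqrt{ID}.$$
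Squaring and averaging over $l$ gives $\|g\|^2/(4tI)\le ID$. So $\|\tilde P_Rg\|^2\le(1-1/(4I^2t))\|g\|^2$, which proves part (b).

### D.3. Three steps

The states are $v_1,v_2,v_3,w_1,w_2,w_3$. Let $\pi(v_i)=\rho$ and $\pi(w_i)=1/3-\rho$, where $\rho=\varepsilon/6<1/12$. Define a reversible step $S_i$ as follows.

- It swaps the two states $v_j$ with $j\ne i$.
- It fixes the two states $w_j$ with $j\ne i$.
- From $v_i$ or $w_i$, it draws from $\pi$ conditioned on $\{v_i,w_i\}$.

The sweep $S_1S_2S_3$ takes $v_2$ through $v_3$ and $v_1$ and back to $v_2$. So $v_2$ is absorbing, and by stationarity the other five states form a closed set. On these states, each move in the cycle
$$w_1\to w_3\to v_3\to w_2\to v_1\to w_1$$
has positive probability in one sweep, and so does $w_1\to w_1$. Hence $d_t(x)\to\rho$ for every $x\ne v_2$, and we can fix $t$ with $\pi(d_t)\le3\rho=\varepsilon/2$.

Now let $P_i(x,\cdot)=(1-\kappa)S_i(x,\cdot)+\kappa\pi(\cdot)$. By continuity, $P=P_1P_2P_3$ has $\pi(d_t)\le\varepsilon$ for all small $\kappa$.

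Suppose $\pi(R)\ge3/4$, so that $R$ contains every $w_i$. Put $K_0=(S_1)_R(S_2)_R(S_3)_R$. If $R$ contains every $v_i$, then $v_2$ is absorbing for $K_0$. If $R$ omits some $v_i$, then $w_i$ is absorbing for $K_0$. In either case $K_0$ preserves $\pi_R$, so it fixes the centered indicator $g$ of the absorbing state. We can write
$$\tilde P_R=(1-\kappa)^3K_0+\big(1-(1-\kappa)^3\big)K_1,$$
where $K_1$ is a Markov kernel that preserves $\pi_R$. Therefore $\|g-\tilde P_Rg\|\le6\kappa\|g\|$ in $L^2(\pi_R)$, which proves part (c). ∎
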